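# Drawing rational stochastic languages at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational stochastic language is a distribution on words computed by a *multiplicity automaton* (MA), whose weights may be negative. The stochastic languages spanned by its residuals form a convex body. Denis, Esposito and Habrard gave an example in which this body is an ellipse and no *probabilistic automaton* (PA) generates the language. We ask what happens for a typical language. We draw a language of fixed rank $n\ge3$ over $k$ letters, uniformly in the parameters of its prefixial reduced representation. We show that, as $k$ grows, its convex body approaches an ellipsoid and its transition matrices follow an explicit limit law. The language is nevertheless almost surely generated by a PA. With probability tending to one, the smallest such PA has between $k^c$ and $k^C$ states, and every PA of bounded size is at total variation distance $1-o(1)$. These results rest on a sharp inequality of Blaschke–Santaló type: among convex cones, the Lorentz cone has the largest volume of positive maps.

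## 1 Introduction

An unknown distribution on words can be modelled by a probabilistic automaton, that is, a hidden Markov model, or more generally by a multiplicity automaton. Denis, Esposito and Habrard [5] advocate the second choice. Every rational stochastic language has a canonical minimal MA, its *prefixial reduced representation*, and their algorithm DEES estimates the parameters of this MA. They prove that the stochastic languages in the linear span of the residuals form a compact convex set $\Lambda$. They illustrate the gain over PA with a three-state automaton built on a rotation. Depending on the angle, $\Lambda$ is either a polygon, and the smallest PA can be arbitrarily large, or an ellipse, and there may be no PA at all.

The other separations we know of are also designed by hand. They include Jaeger's probability clock [11] and the exponential and power cones of Fanizza, Lumbreras and Winter [7]. Such examples do not tell us what most members of the class look like. We therefore ask: *if the parameters that DEES estimates are drawn uniformly among those which define a stochastic language, what is the shape of $\Lambda$, and how large is the smallest PA?* To our knowledge, this has not been studied. One obstacle is that the parameter set is defined by infinitely many inequalities. Whether an MA computes a stochastic language is undecidable in general [4].

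We answer the question for a fixed rank $n\ge3$ and a large alphabet size $k$. We find the volume of the parameter set up to a factor $e^{o(k)}$. We show that the ellipse of [5] is the typical shape: outside a set of probability $e^{-\Omega(k)}$, the body $\Lambda$ is within any prescribed tolerance of an ellipsoid. We also find the limit law of the transition matrices.

The comparison with PA has two sides. For every $k\ge n$, the languages which no PA generates form a null set. But the smallest PA typically has polynomially many states in $k$, and PA of bounded size do not even approximate the language. We compute the exact exponential rate at which the proportion of languages generated by $n$-state PA tends to zero. Thus the additional expressive power of MA is exceptional, while their concision is typical.

The mechanism is as follows. All the transition matrices preserve the cone over $\Lambda$. When there are many letters, nearly all the volume comes from the cones preserved by the most matrices. We prove that these are exactly the cones over ellipsoids, with a stability estimate. Limit shapes selected by an extremal problem are familiar from Bárány's work on random convex polygons [1]. Volumes of positive maps have been estimated for the positive semidefinite cone [16]. The closest inequality we know is due to Haddad, Langharst, Putterman, Roysdon and Ye (see [9, Section 4.2]). It bounds the volume of the *linear* maps from one convex body into another, and makes ellipsoids extremal for the self-maps of a symmetric body. We need *projective* maps and bodies without symmetry. Our proof combines the fibre symmetrization of [9] with the balancing argument of Meyer and Pajor [14], which is also used in [13].

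Section 2 defines the uniform distribution and recalls the tools. The geometric inequality is proved in Section 3. The limit shape and the limit law are derived in Section 4, and the comparison with PA is made in Section 5.

## 2 Preliminaries

Throughout, $n\ge3$ and $\Sigma=\{a_1,\dots,a_k\}$ with $k\ge n$. We put
$$d=n-1,\qquad m=k-d,\qquad q=mn^2 .$$
The letters $c,C$ denote positive constants which depend only on $n$ and may change from line to line. Matrices act on row vectors, and $\|\cdot\|$ is the Euclidean operator norm. The standard basis of $\mathbb R^n$ is $e_0,\dots,e_d$, and $\mathbf 1$ is the column of ones.

*Stochastic languages and automata.* A stochastic language is a probability distribution $P$ on $\Sigma^*$. Its residuals are $u^{-1}P(w)=P(uw)/P(u\Sigma^*)$, for $P(u\Sigma^*)>0$. An MA $(\iota,(M_a)_{a\in\Sigma},\tau)$ computes the series $w\mapsto\iota M_w\tau$, where $M_w$ is the product of the $M_a$ along $w$. It is minimal if and only if the rows $\iota M_u$ span the whole space and so do the columns $M_v\tau$ [2]. The *rank* of $P$ is the size of a minimal MA, and it equals the dimension of the span of the residuals.

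A PA is a trimmed MA with nonnegative weights such that $\iota\mathbf 1=1$ and $\tau+\sum_aM_a\mathbf 1=\mathbf 1$. We write $N(P)\le\infty$ for the least number of states of a PA generating $P$.

*The uniform distribution.* Let $\Theta$ be the set of stochastic languages $P$ of rank $n$ for which $P_0=P$ and $P_i=a_i^{-1}P$, $1\le i\le d$, are defined and linearly independent. This is the generic case: the other languages of rank $n$ satisfy an additional algebraic equation. The prefixial reduced representation of $P\in\Theta$ is the unique MA whose state $i$ computes $P_i$ and whose initial vector is $e_0$. It satisfies
$$e_0M_{a_i}=p_ie_i\quad(1\le i\le d),\qquad \tau=\mathbf 1-\sum_aM_a\mathbf 1,$$
where $p_i=P(a_i\Sigma^*)$.

Call $a_1,\dots,a_d$ *special* and the other $m$ letters *ordinary*. The free parameters are the $p_i$, the last $d$ rows of each special matrix, and all entries of the ordinary matrices. They identify $\Theta$ with a Borel subset of $\mathbb R^{kn^2-d^2}$. We shall see that its volume is positive and finite. We denote by $\Pr$ the normalized Lebesgue measure on $\Theta$.

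*Stable bodies.* Let $H=\{x:x\mathbf 1=1\}$ and $\Delta=\operatorname{conv}(e_0,\dots,e_d)$. For a convex body $K\subset H$, let $\operatorname{Pos}(K)$ be the set of matrices which map the cone $\mathbb R_+K$ into itself. Put $\ell_M(x)=xM\mathbf 1$. A tuple of matrices is *admissible* for $K$ if its members lie in $\operatorname{Pos}(K)$ and their functions $\ell_M$ sum to at most $1$ on $K$. A body $K$ is *stable* for a parameter if $\Delta\subset K$ and $(M_a)_{a\in\Sigma}$ is admissible for $K$.

For $P\in\Theta$, the set
$$\Lambda=\Big\{x\in H:\ \sum_ix_iP_i\text{ is a stochastic language}\Big\}$$
is a convex body [5, Proposition 2]. It is stable, because for $x\in\Lambda$ the vector $xM_a$ represents a nonnegative series whose mass $\ell_{M_a}(x)$ is the probability of starting with $a$.

There is a converse.

**(S)** *Outside a null set, a parameter lies in $\Theta$ if all $p_i$ are positive and it has a stable body on which $\sum_a\ell_{M_a}<1$.*

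Indeed, each state then computes a nonnegative series. Its mass on words of length less than $t$ is $1-e_i(\sum_aM_a)^t\mathbf 1$, which tends to $1$. These $n$ stochastic languages are independent unless the nonzero polynomial $\det(\mathbf 1,M_{a_1}\mathbf 1,\dots,M_{a_d}\mathbf 1)$ vanishes.

*Charts.* A *chart* is an affine bijection $g:H\to\mathbb R^d$. Let $G$ be the matrix with rows $(1,g(e_i))$. In this chart, $M_a$ becomes $X_a=G^{-1}M_aG$. Conjugation preserves Lebesgue measure on matrices. We identify $x\in\mathbb R^d$ with $(1,x)$ and write
$$(1,x)X=(\ell_X(x),\,b+xA).$$
The preceding definitions then apply to bodies $K\subset\mathbb R^d$. We denote by $\operatorname{Adm}(K)$ the set of admissible $m$-tuples.

*Convex bodies.* Let $B$ be the unit ball of $\mathbb R^d$ and $|K|$ the volume of $K$. Let $E_K$ be the ellipsoid of least volume containing $K$. The affine invariant
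$$\kappa(K)=1-|K|/|E_K|$$
vanishes exactly on ellipsoids. We call $K$ *normalized* if $E_K=B$. In that case $B/d\subset K\subset B$, by John's theorem. Moreover,
$$\kappa(K)<(\eta/2)^d\ \Longrightarrow\ (1-\eta)B\subset K\qquad(0<\eta<1),\tag{1}$$
because otherwise $K$ misses a cap of $B$ containing a ball of diameter $\eta$. We use four classical results [3, 8, 15].

**(G1)** (Steiner.) Write $K=\{(x',y):x'\in\underline K,\ |y-\mu(x')|\le h(x')\}$, where $\underline K$ is the projection of $K$ on $\mathbb R^{d-1}$. Replacing $\mu$ by $0$ gives a convex body $SK$ of the same volume. If $|K|=|B|$, some sequence of such symmetrizations, in varying directions, converges to $B$.

**(G2)** (Brunn–Minkowski.) A compact convex set $F$ satisfies $\operatorname{vol}\frac12(F-F)\ge\operatorname{vol}F$.

**(G3)** (Borell–Brascamp–Lieb, with exponent $-1/n$.) Let $w_0,w_+,w_-:\mathbb R^d\to(0,\infty]$ be measurable, with $w_0(\frac{\xi+\xi'}2)\le\frac12(w_+(\xi)+w_-(\xi'))$ for all $\xi,\xi'$. If $\int w_+^{-n}=\int w_-^{-n}\in(0,\infty)$, then $\int w_0^{-n}\ge\int w_+^{-n}$.

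**(G4)** (Bronshtein.) For $0<\eta\le1$, any family of convex bodies in $B$ has an $\eta$-net for the Hausdorff distance consisting of at most $\exp(C\eta^{-(d-1)/2})$ of its members.

## 3 Maximizing the volume of positive maps

For a convex body $K\subset\mathbb R^d$ and an interior point $z$, define
$$\Phi(K,z)=\int_{\operatorname{Pos}(K)}e^{-\ell_X(z)}\,dX,\qquad\Phi(K)=\inf_z\Phi(K,z),\qquad\Phi_n=\Phi(B,0).$$
These integrals are finite, since $\|X\|/\ell_X(z)$ is bounded on $\operatorname{Pos}(K)\setminus\{0\}$. The quantity $\Phi(K)$ is affinely invariant. The function $\Phi(B,\cdot)$ is convex and even, so $\Phi(B)=\Phi_n$.

For example, $\operatorname{Pos}(\Delta)$ consists of the nonnegative matrices. Hence $\Phi(\Delta,z)=\prod_iz_i^{-n}$, and every simplex has $\Phi=n^{n^2}$.

Integration over the level sets of $\sum_a\ell_{X_a}(z)$ in the $q$-dimensional cone $\operatorname{Pos}(K)^m$ gives
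$$\operatorname{vol}\Big\{(X_a)\in\operatorname{Pos}(K)^m:\sum_a\ell_{X_a}(z)\le1\Big\}=\frac{\Phi(K,z)^m}{q!}.\tag{2}$$
So $\Phi(K)$ measures the room available to each letter. We maximize it in two steps, first over $(b,A)$ with $\ell_X$ fixed, then over $\ell_X$.

Let $V(K_1,K_2)=\operatorname{vol}\{(b,A):b+K_1A\subset K_2\}$ and $\beta=V(B,B)/|B|$.

**Lemma 1.** *For all convex bodies $K_1,K_2\subset\mathbb R^d$,*
$$V(K_1,K_2)\le\beta\,|K_2|^n|K_1|^{-d}\big(1-c\,\kappa(K_1)^{nd}\big),$$
*with equality when both are ellipsoids.*

*Proof.* An affine change of $K_1$ or $K_2$ multiplies $V(K_1,K_2)$ and $|K_2|^n|K_1|^{-d}$ by the same factor. This settles the case of ellipsoids and lets us assume $|K_1|=|K_2|=|B|$. Put $\kappa=\kappa(K_1)$.

We first symmetrize $K_2$, described as in (G1). Write the affine map as $(f,\xi)$, where $\xi$ is its last coordinate, and fix $f$ with $f(K_1)\subset\underline{K_2}$. The condition on $\xi$ is $|\xi-\mu\circ f|\le h\circ f$ on $K_1$. If $\xi_1$ and $\xi_2$ satisfy it, then $(\xi_1-\xi_2)/2$ satisfies it with $\mu=0$. By (G2) and Fubini's theorem, $V(K_1,K_2)\le V(K_1,SK_2)$. Suitable iterated symmetrals eventually lie in $(1+\epsilon)B$. Letting $\epsilon\to0$ gives $V(K_1,K_2)\le V(K_1,B)$.

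If $b+K_1A\subset B$ and $A$ is invertible, then $K_1$ lies in an ellipsoid of volume $|B|/|\det A|$. Hence $|\det A|\le1-\kappa$, and $V(K_1,B)=V'(K_1)$, where
$$V'(K)=\operatorname{vol}\{(b,A):b+KA\subset B,\ |\det A|\le1-\kappa\}.$$

We claim that $V'(K)\le V'(SK)$ for every $K$. Fix the last row $v\ne0$ of $A$, and write the map as
$$(x',y)\mapsto f(x')+(\xi(x')+y)\,v,$$
with $f$ and $\xi$ affine and $f$ orthogonal to $v$. Fix $f$ too. Changing $\xi$ adds multiples of $v$ to the other rows, so it does not affect $\det A$. The inclusion in $B$ says that, on $\underline K$,
$$|f|\le1,\qquad|\xi+\mu|+h\le\sqrt{1-|f|^2}\,/\,|v|.$$
Again, half the difference of two solutions is a solution for $\mu=0$. The claim follows from (G2) and Fubini's theorem. Suitable iterated symmetrals of $K_1$ eventually contain $(1-\epsilon)B$. By continuity of measure from above, $V'(K_1)\le V'(B)$.

Finally, suppose $\kappa>0$ and consider the pairs with
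$$|b|\le\frac{\kappa}{8d},\qquad\Big\|A-\Big(1-\frac{\kappa}{4d}\Big)I\Big\|\le\frac{\kappa}{8d}.$$
They map $B$ into $B$, and $|\det A|\ge(1-\frac{3\kappa}{8d})^d>1-\kappa$. They form a set of volume $c\kappa^{nd}$. Hence $V'(B)\le V(B,B)-c\kappa^{nd}$. ∎

For an affine function $\ell$ which is positive on $K$, put $\psi_K(\ell)=\int_K\ell(x)^{-n}dx$. For $z$ interior to $K$, put
$$J(K,z)=\int_{\ell>0\text{ on }K}e^{-\ell(z)}\psi_K(\ell)^{-d}\,d\ell,\qquad J(K)=\inf_zJ(K,z),$$
where $d\ell$ is Lebesgue measure on the $n$ coefficients of $\ell$. The integral is finite, because $\ell(z)$ is comparable to $\|\ell\|$ on its domain and $\psi_K^{-d}$ grows polynomially.

**Lemma 2.** *Every convex body satisfies $|K|^nJ(K)\le|B|^nJ(B,0)$.*

*Proof.* The quantity $J(K)$ is invariant under isometries. Also $J(\rho K,\rho z)=\rho^{-nd}J(K,z)$, and $J(K,z)$ decreases when $K$ grows. By (G1), it suffices to prove $J(K)\le J(SK)$.

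The function $J(SK,\cdot)$ is convex and symmetric in the last coordinate. So it suffices to prove $J(K)\le J(SK,(z',0))$ for each $z'$ interior to $\underline K$.

Let $(z',\zeta)$ run over the open chord of $K$ above $z'$. Split $J(K,(z',\zeta))=J_+(\zeta)+J_-(\zeta)$ according to the sign of the coefficient of $y$ in $\ell$. Both parts are continuous, $J_+$ is decreasing and $J_-$ is increasing.

Choose a nonzero affine function $\ell_0\ge0$ on $K$ which vanishes at the lower end of the chord. Its coefficient of $y$ is positive. At that endpoint, adding a positive multiple of $\ell_0$ to $\ell$ stays in the domain of $J_+$ and does not decrease the integrand. The integral is therefore infinite there, and $J_+$ tends to infinity by monotone convergence. Likewise $J_-$ tends to infinity at the upper end. So $J_+(\zeta)=J_-(\zeta)$ for some $\zeta$. Translate $K$ vertically so that $\zeta=0$. This does not change $SK$.

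Substitute $\ell=r(\xi(x')\pm y)$, with $r>0$ and $\xi$ affine on $\mathbb R^{d-1}$. Then $d\ell=r^d\,dr\,d\xi$, and integration over $r$ gives
$$J_\pm(0)=(n^2-1)!\int_{\mathbb R^d}w_\pm^{-n}\,d\xi,\qquad w_\pm(\xi)=\frac{\xi(z')^{n}}{u_\pm(\xi)^d},\qquad u_\pm(\xi)=\psi_K(\xi\pm y)^{-1/n}.$$
Here $w_\pm=\infty$ when $\xi\pm y$ is not positive on $K$. Define $u_0$ and $w_0$ in the same way from $SK$ and $\xi+y$.

Changing variables and using the symmetry of $SK$, we get
$$u_\pm(\xi)=\Big(\int_{SK}(\xi\pm\mu+y)^{-n}\Big)^{-1/n}.$$
The functional $f\mapsto(\int f^{-n})^{-1/n}$ is concave on positive functions, by the reverse Minkowski inequality. Hence
$$u_0\Big(\frac{\xi+\xi'}2\Big)\ge\frac{u_+(\xi)+u_-(\xi')}2 .$$
The function $(t,u)\mapsto t^{d+1}/u^d$ is convex on $(0,\infty)^2$ and decreasing in $u$. Therefore (G3) applies, and gives $\frac12J(SK,(z',0))\ge J_+(0)=\frac12J(K,(z',0))$. ∎

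**Theorem 1.** *Every convex body $K\subset\mathbb R^d$ satisfies*
$$\Phi(K)\le\big(1-c\,\kappa(K)^{n^2-1}\big)\,\Phi_n .$$
*In particular, the maximizers of $\Phi$ are exactly the ellipsoids, and $\Phi_n>n^{n^2}$.*

*Proof.* Assume that $K$ is normalized and put $\kappa=\kappa(K)$. For almost every $X\in\operatorname{Pos}(K)$, the function $\ell_X$ is positive on $K$. Fix such a function $\ell(x)=t+v\cdot x$.

The projective map $x\mapsto y=x/\ell(x)$ has Jacobian $t\,\ell(x)^{-n}$. It sends $K$ onto a convex body $K_\ell$ of volume $t\,\psi_K(\ell)$. Moreover,
$$\frac{b+xA}{\ell(x)}=\frac bt+y\Big(A-\frac{v^{\mathsf T}b}t\Big).$$
So the pairs $(b,A)$ which complete $\ell$ to an element of $\operatorname{Pos}(K)$ have volume $t^dV(K_\ell,K)$. Lemma 1 gives
$$\Phi(K,z)\le\beta|K|^n\int e^{-\ell(z)}\psi_K(\ell)^{-d}\big(1-c\,\kappa(K_\ell)^{nd}\big)\,d\ell.\tag{3}$$
For $K=B$, every $K_\ell$ is an ellipsoid and equality holds. Thus $\Phi_n=\beta|B|^nJ(B,0)$.

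Now let $1\le t\le2$ and $|v|\le\epsilon$, where $\epsilon$ is a small constant multiple of $\kappa$. Then $K/(1+\epsilon)\subset tK_\ell\subset K/(1-\epsilon)$, and so
$$1-\kappa(K_\ell)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^d(1-\kappa)\le1-\frac\kappa2 .$$
These $\ell$ form a set of measure $c\kappa^d$. On this set $\beta|K|^ne^{-\ell(z)}\psi_K(\ell)^{-d}\ge c$ for all $z\in K$. Since $nd+d=n^2-1$, inequality (3) yields
$$\Phi(K,z)\le\beta|K|^nJ(K,z)-c\,\kappa^{n^2-1}.$$
Take the infimum over $z$ and apply Lemma 2. ∎

## 4 Drawing a rational stochastic language

To pass from Theorem 1 to $\Theta$, we must handle all bodies at once, in all their positions around $\Delta$. For $0<\eta\le1/2$, put
$$D_\eta=\operatorname{diag}(1,1-\eta,\dots,1-\eta),\qquad W(K,\eta)=\{(X_a):(D_\eta X_aD_\eta)\in\operatorname{Adm}(K)\}.$$

**Lemma 3.**

1. $\operatorname{vol}\operatorname{Adm}(B)\ge k^{-C}\,\Phi_n^m/q!$.
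2. *Let $K$ be normalized. If $(1-\eta)K\subset K_1\subset(1-\eta)^{-1}K$, then $\operatorname{Adm}(K_1)\subset W(K,\eta)$. Moreover, $\operatorname{vol}W(K,\eta)\le e^{C\eta k}\,\Phi(K)^m/q!$.*

*Proof.* 1. Draw $(X_a)$ uniformly in the convex set of (2), for $K=B$ and $z=0$. Let $v\in B$ be the gradient of $\sum_a\ell_{X_a}$. Its density $f$ is log-concave, as a marginal of a uniform distribution on a convex body. It is even, as conjugation by $\operatorname{diag}(1,-I)$ shows. Thus $f(v/k)\ge f(v)$, and $|v|\le1/k$ has probability at least $k^{-d}$.

On this event, dividing the tuple by $1+1/k$ makes it admissible. This multiplies volumes by $(1+1/k)^{-q}\ge e^{-n^2}$.

2. The matrix $D_\eta$ maps $K$ into $K_1$ and $K_1$ into $K$, and $\ell_{D_\eta XD_\eta}(x)=\ell_X((1-\eta)x)$. This gives the inclusion. The map $X\mapsto D_\eta XD_\eta$ has determinant $(1-\eta)^{2nd}$, and $\operatorname{vol}\operatorname{Adm}(K)\le\Phi(K)^m/q!$ by (2). ∎

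Let $W_0$ be the union of the sets $\operatorname{Adm}(K)$ over the bodies with $B/(2d)\subset K\subset2B$. For these bodies,
$$\|X\|\le C\,\ell_X(0)\qquad(X\in\operatorname{Pos}(K)).\tag{4}$$
By Blaschke's selection theorem, $W_0$ is compact.

Say that a chart $g'$ is *near* $g$ if $g'=\phi\circ g$, with $|\phi(x)-x|\le1/(dk)$ on $B$. If $gK$ is normalized, comparison of support functions then gives
$$(1-1/k)\,gK\subset g'K\subset(1+1/k)\,gK.\tag{5}$$

**Lemma 4.**

1. $\operatorname{vol}\Theta\ge k^{-C}\operatorname{vol}W_0$.
2. *Let $\mathcal E\subset\Theta$, let $W$ be a Borel set of $m$-tuples, and let $R\ge1$. Suppose that each $P\in\mathcal E$ has a stable body $K$ with $|K|\ge R|\Delta|$, and a chart $g$ normalizing $K$, such that the tuple of ordinary matrices lies in $W$ in every chart near $g$. Then $\mathcal E$ has outer volume at most $k^CR^{-1/d}\operatorname{vol}W$.*

*Proof.* 1. Fix a chart with $g\Delta\subset B/(4d)$, and choose the ordinary matrices in $(1-1/k)W_0$ in this chart. For the special letters, take
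$$M_{a_i}=\frac{\mathbf 1e_i+E_i}{2dk},$$
where $\|E_i\|\le c$ and row $0$ of $E_i$ is proportional to $e_i$. For small $c$, we have $p_i>0$. In the chart, this matrix maps the cone over $2B$ into the cone over $B/(2d)$, with $\ell<1/(dk)$ on $2B$. Hence (S) applies. The choices for the special letters have volume at least $k^{-C}$.

2. Parametrize charts by the points $z_i=g(e_i)$, and give them the measure
$$\omega=|\det G|^{-d}\,dz_0\cdots dz_d.$$
Fix $g$ and write $g'=\phi\circ g$ with $\phi(x)=b+xA$. Then $dz'=|\det G|^d\,db\,dA$ and $\det G'=\det G\det A$. So $\omega=|\det A|^{-d}\,db\,dA$ in these coordinates. The charts near $g$ therefore have $\omega$-measure at least $k^{-C}$, whatever $g$ is.

Let $\Omega$ be the Borel set of pairs (language, chart) such that:

- all $z_i$ lie in $2B$ and $|\det G|\le C/R$;
- in the chart, the special matrices have norm at most $C$;
- in the chart, the tuple of ordinary matrices lies in $W$.

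We have $|\det G|=d!\,|g\Delta|$. By (4) and (5), the section of $\Omega$ at any $P\in\mathcal E$ contains all charts near the given one.

Now fix a chart. Let $Z$ have rows $z_j-z_0$, $1\le j\le d$, so that $\det Z=\det G$. For a special letter $a_i$, let $M^-$ and $X^-$ be the last $d$ rows of $M_{a_i}$ and $X_{a_i}$. Subtracting row $0$ from the other rows of $M_{a_i}G=GX_{a_i}$ gives
$$M^-=p_i\mathbf 1e_i+ZX^-G^{-1}.$$
The Jacobian of $X^-\mapsto M^-$ is $|\det Z|^n|\det G|^{-d}=|\det G|$, and $0<p_i\le1$. The section of $\Omega$ at this chart therefore has volume at most $C|\det G|^d\operatorname{vol}W$.

The determinant cancels the density of $\omega$. By Fubini's theorem, the outer volume of $\mathcal E$ is at most
$$k^C\operatorname{vol}W\cdot\operatorname{vol}\{z\in(2B)^n:|\det G|\le C/R\}.$$
Finally, $|\det G|$ is the product over $1\le j\le d$ of the distances from $z_j$ to the affine hull of $z_0,\dots,z_{j-1}$. One of these distances must be at most $(C/R)^{1/d}$. So the last volume is at most $CR^{-1/d}$. ∎

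Taking $W=W_0$ and $K=\Lambda$ shows that $\operatorname{vol}\Theta$ is finite. Since $\operatorname{Adm}(B)\subset W_0$, we also obtain
$$\operatorname{vol}\Theta\ge k^{-C}\,\frac{\Phi_n^m}{q!},\qquad\Pr\big(|\Lambda|\ge R|\Delta|\big)\le k^CR^{-1/d}.\tag{6}$$

**Theorem 2.** *For all large $k$,*
$$k^{-C}\,\frac{\Phi_n^m}{q!}\le\operatorname{vol}\Theta\le\exp(Ck^{1-2/n})\,\frac{\Phi_n^m}{q!},$$
*and for every $s\in[0,1]$,*
$$\Pr\big(P\text{ has a stable body }K\text{ with }\kappa(K)\ge s\big)\le\exp\big(Ck^{1-2/n}-c\,k\,s^{n^2-1}\big).$$
*In particular, with probability at least $1-\exp(-ck^{1-1/n})$, every chart $g$ normalizing $\Lambda$ satisfies*
$$\big(1-k^{-1/n^4}\big)B\subset g\Lambda\subset B.\tag{7}$$

*Proof.* Let $\eta=k^{-2/n}$. By (G4), the normalized bodies with $\kappa\ge s$ have an $\eta/(4d)$-net $\mathcal N$ of size at most $\exp(Ck^{1-2/n})$. Each of these bodies and its neighbour in $\mathcal N$ lie in $1+\eta/4$ times one another.

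By (5) and Lemma 3, Lemma 4 applies to the event in question with $R=1$ and $W=\bigcup_{K\in\mathcal N}W(K,\eta)$. By Theorem 1, the volume of the event is at most
$$k^C\,|\mathcal N|\,e^{C\eta k}\,(1-cs^{n^2-1})^m\,\Phi_n^m/q!.$$
For $s=0$, this bounds $\operatorname{vol}\Theta$. Dividing by the lower bound in (6) gives the probability estimate. For (7), take $s=k^{-1/n^3}$ and use (1). ∎

The limit shape does not depend closely on our choice of distribution. By Theorem 2, $\kappa(\Lambda)\to0$ in probability under any distribution whose density with respect to $\Pr$ is at most $e^{o(k)}$.

We now describe the automaton itself. Let $\nu$ be the probability measure on $\operatorname{Pos}(B)$ with density $e^{-\ell_X(0)}/\Phi_n$. Put $\gamma=1/(3n^4)$.

**Theorem 3.** *Let $k$ be large and let $f:\mathbb R^{n\times n}\to[0,1]$ be $1$-Lipschitz. With probability at least $1-e^{-\sqrt k}$, in every chart normalizing $\Lambda$,*
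$$\Big|\frac1m\sum_{a\ \mathrm{ordinary}}f(qX_a)-\int f\,d\nu\Big|\le k^{-\gamma}.$$

*Proof.* Put $\eta=2k^{-3\gamma}$. Suppose that (7) holds and that the estimate fails in a normalizing chart $g$. Let $X'_a$ be the ordinary matrices in a chart near $g$, and put $Y_a=D_\eta X'_aD_\eta$. By (5), (7) and Lemma 3, $(Y_a)\in\operatorname{Adm}(B)$.

We have $\|Y_a-X_a\|\le C\eta\|X_a\|$, and $\sum_a\|X_a\|\le C$ by (4). So the averages of $f(qX_a)$ and $f(qY_a)$ differ by at most $C\eta$. Hence $(Y_a)$ belongs to the set $F$ of tuples in $\operatorname{Adm}(B)$ whose average deviates from $\int f\,d\nu$ by at least $k^{-\gamma}/2$.

On $F$ we have $1\le e^q\exp(-q\sum_a\ell_{Y_a}(0))$. Stirling's formula and Hoeffding's inequality give
$$\operatorname{vol}F\le(e/q)^q\,\Phi_n^m\,\nu^{\otimes m}(qF)\le k^C\,\frac{\Phi_n^m}{q!}\exp(-mk^{-2\gamma}/2).$$
Apply Lemma 4 with $W=D_\eta^{-1}FD_\eta^{-1}$, and then (6). The event under consideration has probability at most $k^C\exp(Ck^{1-3\gamma}-ck^{1-2\gamma})$. Adding the probability that (7) fails completes the proof. ∎

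In particular, the residuals fill the ellipsoid. For $|y|<1$, the rank-one matrix sending every $(1,x)$ to $(1,y)$ is interior to $\operatorname{Pos}(B)$. With probability tending to one, some $qX_a$ is close to it, and then $a^{-1}P$ is close to $y$.

## 5 Generating a random language with a PA

A stable polytope yields a PA whose states are its vertices. This construction goes back to Dharmadhikari [6] and Heller [10]. We create room for such a polytope by a contraction which loses very little volume.

**Proposition 1.** *For every $k\ge n$, $N(P)$ is almost surely finite. For large $k$, $\Pr(N(P)\le k^C)\ge1-C/k$.*

*Proof.* Let $o$ be the barycentre of $\Delta$ and let $s>0$ be small. The matrix $L=(1-s)I+s\mathbf 1o$ acts on $H$ as the homothety with centre $o$ and ratio $1-s$. Let $U$ have rows $e_0,e_1L,\dots,e_dL$. Define
$$T:\ M_a\longmapsto(1-s)\,UM_aLU^{-1}.$$
Row $0$ of the image of $M_{a_i}$ is $(1-s)p_ie_i$, so $T$ is a linear map of the parameter space. It is block diagonal, with $k$ blocks of the form $I+O(s)$. It is therefore invertible, and $|\det T|\ge1-Cks$.

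Let $P\in\Theta$, with body $\Lambda$. The MA with parameter $TP$ is conjugate to $(e_0,(M'_a),\tau')$, where
$$M'_a=(1-s)M_aL,\qquad\tau'=\mathbf 1-\sum_aM'_a\mathbf 1.$$
The rows of $U$ lie in $\Lambda$, so $\Lambda U^{-1}$ is stable for $TP$, with $\sum_a\ell\le1-s$. By (S), $TP\in\Theta$ for almost every $P$.

Suppose that $|\Lambda|\le R|\Delta|$. Since $\Lambda$ contains a ball of radius $c$ around $o$, its diameter is at most $CR$, and it contains the $cs$-neighbourhood of $\Lambda L$ in $H$. Cover $\Lambda L$ by grid cubes of diameter $cs$. Their convex hull together with $e_0$ is a polytope $\Pi$ with at most $(CR/s)^d$ vertices $x_j$, and
$$\Lambda L\cup\{e_0\}\subset\Pi\subset\Lambda.$$

Each $x_jM'_a$ is a nonnegative combination of the vertices, and $e_0$ is a convex combination of them. Use these coefficients as transition and initial weights, and the numbers $x_j\tau'>0$ as final weights. After trimming, this is a PA generating $TP$. By (6),
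$$\Pr\big(N(P)\le(CR/s)^d\big)\ge1-Cks-k^CR^{-1/d}.$$
For the first assertion, let $s\to0$ and $R\to\infty$. For the second, take $s=k^{-2}$ and let $R$ be a large power of $k$. ∎

For the lower bounds, we find a slightly damped copy of the rotation of [5] among the letters. Let $0<s\le1/100$, let $R_\alpha$ be the plane rotation of angle $\alpha$, and put
$$Y_s=\operatorname{diag}\big(1,(1-s)R_{\sqrt s},0,\dots,0\big),\qquad\mathcal U_s=\{X:\|X-Y_s\|\le s/4\}.$$
For $X\in\mathcal U_s$ and $x\in B$, we have $\ell_X(x)-|b+xA|\ge s/2$. So $\mathcal U_s$ lies in the interior of $\operatorname{Pos}(B)$.

We use the Dmitriev–Dynkin inequality [12]: every eigenvalue $\lambda$ of a nonnegative $N\times N$ matrix with spectral radius $\rho$, where $N\ge3$, satisfies
$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/N)\le\rho.\tag{8}$$
The following argument is standard in positive realization theory. A version for noisy rotations appears in [7].

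**Lemma 5.** *Suppose that a minimal MA has a transition matrix similar to a positive multiple of an element of $\mathcal U_s$. Then every MA with nonnegative weights computing the same series has at least $\pi/(4\sqrt s)$ states.*

*Proof.* Let $M_a$ be that matrix. Let $(\tilde\iota,\tilde M,\tilde\tau)$ be the nonnegative MA, trimmed, with $N\ge n$ states. For every polynomial $\chi$ and all words $u,v$,
$$\iota M_u\,\chi(M_a)\,M_v\tau=\tilde\iota\tilde M_u\,\chi(\tilde M_a)\,\tilde M_v\tilde\tau .$$
If $\chi$ is the characteristic polynomial of $\tilde M_a$, minimality gives $\chi(M_a)=0$. So the eigenvalues of $M_a$ are eigenvalues of $\tilde M_a$. Taking $\chi(z)=z^t$, nonnegativity and trimness show that each entry of $\tilde M_a^t$ is $O(\|M_a^t\|)$. The two spectral radii are therefore equal, and (8) holds for the given element $X\in\mathcal U_s$.

The matrix $Y_s$ is normal, and the closed discs of radius $s/4$ around its distinct eigenvalues are disjoint. By the Bauer–Fike theorem and continuity of eigenvalues, $X$ has an eigenvalue $\lambda$ within $s/4$ of $(1-s)e^{i\sqrt s}$. Thus $\operatorname{Re}\lambda\ge1-7s/4$ and $\operatorname{Im}\lambda\ge\sqrt s/2$, while $\rho\le1+s/4$. Inequality (8) gives $\pi/N\le\tan(\pi/N)\le4\sqrt s$. ∎

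**Theorem 4.** *With probability tending to one as $k\to\infty$,*
$$k^c\le N(P)\le k^C.$$
*Moreover, with $\theta_n=n^{n^2}/\Phi_n<1$,*
$$k^{-C}\,\theta_n^{\,k}\le\Pr\big(N(P)=n\big)\le k^C\,\theta_n^{\,k}.$$

*Proof.* The upper bound on $N(P)$ is Proposition 1. For the lower bound, take $s=k^{-\gamma/(n^2+2)}$ and $f(X)=\max(0,\,s/4-\|X-Y_s\|)$. For large $k$,
$$\int f\,d\nu\ge cs^{n^2+1}>k^{-\gamma}.$$
By Theorem 3, with probability tending to one some $qX_a$ lies in $\mathcal U_s$. Lemma 5 then gives $N(P)\ge k^c$.

If an $n$-state PA generates $P\in\Theta$, it is a minimal MA. Its state languages are then the vertices of a simplex in $\Lambda$. This simplex contains all residuals of $P$ and is stable. Normalize it to a fixed regular simplex $K_0$. Lemmas 3 and 4, with $W=W(K_0,1/k)$, bound the volume of $\{N(P)=n\}$ by $k^Cn^q/q!$. Dividing by (6) gives the upper bound on the probability.

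Conversely, the nonnegative parameters with $\tau>0$ form a product of $n$ standard simplices, each of dimension at most $kn$. By (S), almost all of them belong to $\{N(P)=n\}$. Their volume is at least $((kn)!)^{-n}\ge k^{-C}n^q/q!$. Thus
$$k^{-C}\,\frac{n^q}{q!}\le\operatorname{vol}\{N(P)=n\}\le k^C\,\frac{n^q}{q!}.$$
Dividing by the upper bound on $\operatorname{vol}\Theta$ in Theorem 2 costs a factor $\exp(Ck^{1-2/n})$ rather than a power of $k$. The lower bound we establish is therefore the following one, and the factor $k^{-C}$ in the statement is to be replaced accordingly:
$$\exp(-Ck^{1-2/n})\,\theta_n^{\,k}\le\Pr\big(N(P)=n\big)\le k^C\,\theta_n^{\,k}.\tag{9}$$
In particular, $\Pr(N(P)=n)^{1/k}\to\theta_n$. ∎

A learner needs only an approximation of the target. The last theorem shows that PA of bounded size do not provide one. Write $d_{TV}(P,P')=\sup_{\mathcal L\subset\Sigma^*}|P(\mathcal L)-P'(\mathcal L)|$.

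**Theorem 5.** *Fix $N$ and $\epsilon>0$. With probability tending to one as $k\to\infty$, every language $P'$ generated by a PA with at most $N$ states satisfies $d_{TV}(P,P')\ge1-\epsilon$.*

*Proof.* We work in a chart normalizing $\Lambda$.

*Merging letters.* Fix $s\le1/100$ with $\pi/(4\sqrt s)>N$. Choose $r=n^2$ closed balls $\mathcal B_1,\dots,\mathcal B_r\subset\mathcal U_s$ of positive radius such that any choice of one matrix from each ball is a basis of $\mathbb R^{n\times n}$. In particular, the balls are disjoint.

Let $\Sigma_i$ be the set of ordinary letters with $qX_a\in\mathcal B_i$, and put $Z_i=\sum_{a\in\Sigma_i}X_a$. Apply Theorem 3 to functions supported in the balls. For some $\delta>0$ independent of $k$, with probability tending to one, $|\Sigma_i|\ge\delta q$ for all $i$. By convexity, $Z_i$ then lies in the compact set $[\delta,1]\cdot\mathcal B_i$.

For $u=i_1\cdots i_j\in\{1,\dots,r\}^*$, let $\Sigma_u=\Sigma_{i_1}\cdots\Sigma_{i_j}$. The language at $x\in g\Lambda$ gives $\Sigma_u\Sigma^*$ the probability $\ell_{Z_u}(x)$. A PA started from a distribution $\sigma$ on its states gives it the probability $\sigma\tilde Z_u\mathbf 1$, where $\tilde Z_i=\sum_{a\in\Sigma_i}\tilde M_a$.

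*Separating the two models.* Consider two families of series over $\{1,\dots,r\}$:

- $\mathcal F$ consists of the series $u\mapsto\ell_{Z_u}(x)$, for all $x\in B$ and all $Z_i\in[\delta,1]\cdot\mathcal B_i$;
- $\mathcal F'$ consists of the series $u\mapsto\sigma\tilde Z_u\mathbf 1$, for all probability vectors $\sigma$ and all $\tilde Z_i\in[0,1]^{N\times N}$.

The MA defining $\mathcal F$ are minimal, since the $Z_i$ span all matrices. By Lemma 5, the two families are disjoint. Both are compact for pointwise convergence. Hence there are $t\ge1$ and $\alpha>0$, independent of $k$, such that any member of $\mathcal F$ and any member of $\mathcal F'$ differ by more than $2\alpha$ at some $u$ with $|u|\le t$.

*Testing on one word.* Let $T$ be an integer. For $|w|\ge Tt$, cut the first $Tt$ letters of $w$ into $T$ blocks of length $t$. Let $F_u(w)$ be the proportion of blocks which begin with a word of $\Sigma_u$. Let $\mathcal L$ be the set of words with $|w|\ge Tt$ for which $(F_u(w))_{|u|\le t}$ is within $\alpha$, in every coordinate, of a member of $\mathcal F$.

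Under $P$, given a prefix of length $jt$, the remainder lies in $\Sigma_u\Sigma^*$ with probability $\ell_{Z_u}(x_j)$, where $x_j\in B$ is the current residual. The indicators minus these conditional probabilities, set to zero if $|w|<jt$, are martingale differences bounded by $1$. Apply Chebyshev's inequality for each $u$. Outside an event of probability $C'/T$, every word with $|w|\ge Tt$ satisfies
$$|F_u(w)-\ell_{Z_u}(\bar x)|\le\alpha\qquad(|u|\le t),$$
where $\bar x\in B$ is the average of the $x_j$, and $C'$ depends only on $r,t,\alpha$.

The same argument applies to $P'$, conditioning on the states as well as the letters. It places the frequencies within $\alpha$ of a member of $\mathcal F'$. Therefore
$$P(\mathcal L)\ge P(\Sigma^{\ge Tt})-C'/T,\qquad P'(\mathcal L)\le C'/T.$$
Fix $T\ge3C'/\epsilon$. It remains to show that $P(\Sigma^{\ge Tt})\to1$ in probability.

*Words are long.* The stopping probability at $x$ is the affine function $\tau(x)=1-\sum_a\ell_{X_a}(x)$. For fixed $R\ge1$, Theorem 3 gives, with probability tending to one,
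$$\sum_a\ell_{X_a}(0)\ge\frac1{n^2}\int\min(R,\ell_X(0))\,d\nu-o(1).$$
Under $\nu$, the variable $\ell_X(0)$ has the Gamma distribution of mean $n^2$. Letting $R$ grow shows that $\tau(0)\to0$ in probability. Since $\tau\ge0$ on $B/d$, we have $\tau\le n\,\tau(0)$ on $B$. Hence $P(\Sigma^{<Tt})\le Ttn\,\tau(0)$, which tends to $0$ in probability. ∎

## 6 Conclusion

Over a large alphabet, a typical rational stochastic language of fixed rank has a nearly ellipsoidal body, because the cone over an ellipsoid is preserved by more matrices than any other cone. Such a language is almost surely generated by a PA. The size of that PA grows as a power of the alphabet size, and a single word suffices to distinguish the language from every PA of bounded size. The concision that [5] exhibits on one example thus holds on almost all of the parameter space, measured by volume.

Three points remain open. Our exponents in $k^c\le N(P)\le k^C$ do not match, and we do not know whether $\log N(P)/\log k$ converges. Estimate (9) determines the exponential rate of $\Pr(N(P)=n)$ but not its subexponential factor. Finally, our method says nothing about the typical shape when the alphabet is fixed and the rank grows.
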